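# Building Ordered Collections in Parallel: The Optimal Work–Span Tradeoff for Deterministic, Race-Free Comparison Sorting with Binary Fork-Join

Claude

*Autonomous unpublished manuscript*

## Abstract

Libraries for parallel functional collections, such as those based on PaC-trees, aim to be deterministic, to run safely under nested fork-join parallelism, and to have optimal work and span. Building an ordered collection from unsorted keys requires a sort. Randomized algorithms sort $n$ keys in $O(n\log n)$ work and $O(\log n)$ span. The best deterministic fork-join algorithm with this work, due to Cole and Ramachandran, has span $O(\log n\log\log n)$.

This paper shows that the extra factor is necessary. Every deterministic, race-free, binary fork-join comparison sort that makes $n\log^{O(1)}n$ comparisons has worst-case span $\Omega(\log n\log\log n)$. More generally, for every $\rho\ge\log n$, the optimal span of such algorithms with $O(\rho n)$ work is
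$$\Theta\Big(\log n\cdot\log\Big(2+\frac{\log n}{\log\rho}\Big)\Big).$$
The lower bound allows adaptive comparisons, input-dependent forking and unlimited local computation. Under the same restrictions, it also applies to detecting duplicates and to building any comparison-based dictionary whose searches take $O(n^{1-\varepsilon})$ comparisons, for fixed $\varepsilon>0$.

## 1 Introduction

Nested fork-join parallelism is a natural fit for functional programs. Two calls run in parallel, neither observes the other, and the caller resumes when both have returned. Imperative programs behave the same way when they are *race-free*, meaning that no location is written by one instruction and accessed by a logically parallel one. This discipline makes the result independent of the schedule. It is natural to ask whether it also limits parallelism.

PaC-trees, introduced by Dhulipala, Blelloch, Gu and Sun [9] as a compressed successor to the trees of PAM [14], give a concrete form to this question. They are purely functional, avoid randomization, and are programmed with binary forks and joins. Table 1 of [9] lists $O(n\log n)$ work and $O(\log n)$ span for building an ordered set. The code for `build` first calls a parallel sort, and the listed bound is met if that sort is randomized [1, 4]. We show that no deterministic, race-free comparison algorithm meets it, however the collection is represented, provided that searches remain efficient.

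Logarithms are in base 2, and we write
$$\sigma(n,\rho)=\log n\cdot\log\Big(2+\frac{\log n}{\log\rho}\Big).$$

**Theorem 1.1.** *Let $\rho\ge\log n$, and consider deterministic, race-free, binary fork-join algorithms that access keys only by comparisons.*

1. *Every such algorithm that sorts $n$ keys with at most $\rho n$ comparisons has worst-case span $\Omega(\sigma(n,\rho))$.*
2. *Some such algorithm sorts $n$ keys in $O(\rho n)$ work and $O(\sigma(n,\rho))$ span.*

Thus the algorithm of Cole and Ramachandran [8] has optimal span in this class, even if we allow any polylogarithmic factor more work. Logarithmic span requires $n^{1+\Omega(1)}$ work. Table 1 compares this with other settings.

| Setting | Work | Span | Source |
|---|---|---|---|
| Deterministic PRAM | $O(n\log n)$ | $O(\log n)$ | [2, 7] |
| Randomized, binary forking with test-and-set | $O(n\log n)$ | $O(\log n)$ | [4] |
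| Randomized, fork-join with concurrent writes | $O(n\log n)$ | $O(\log n)$ | [1] |
| Deterministic race-free fork-join | $O(n\log n)$ | $O(\log n\log\log n)$ | [8] |
| Deterministic race-free fork-join | $n\log^{O(1)}n$ | $\Omega(\log n\log\log n)$ | this paper |
| Deterministic race-free fork-join | $O(\rho n)$, $\rho\ge\log n$ | $\Theta(\sigma(n,\rho))$ | this paper |

**Table 1. Bounds for comparison sorting.** Randomized bounds hold in expectation or with high probability.

Our adversary gives each key a string of random digits and reveals one digit per stage. A thread waits when it compares two keys whose revealed digits agree. To find two keys that agree on the last $r$ revealed bits, a thread should need the results of $2^{\Omega(r)}$ comparisons. Collecting those results through binary joins takes $\Omega(r)$ span. We charge this cost to a single path, once every $r$ bits, for each of $\Omega(\log\log n)$ scales $r$.

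A random input alone cannot give this bound, since sorting a small sample produces good pivots. The adversary therefore *freezes* some keys by setting their remaining digits to zero. This creates the main difficulty. A freeze caused by one thread changes the answers seen by another, so parallel threads can communicate through the adversary. We arrange the rules so that this information flows only from smaller scales to larger ones, and bound its effect one scale at a time.

The paper makes three contributions.

- A superlogarithmic span lower bound for all deterministic race-free fork-join comparison sorts with $n^{1+o(1)}$ comparisons.
- A matching upper bound over the whole range of work.
- Consequences for collections, and a separation of race-free fork-join from binary forking with test-and-set for deterministic comparison sorting.

## 2 Related Work

Blelloch, Fineman, Gu and Sun [4] studied the binary-forking model with test-and-set and gave a randomized sort with optimal work and span. Ahmad et al. [1] obtained these bounds without atomic instructions, using randomization and concurrent writes. Cole and Ramachandran [8] gave the deterministic bound above. Our upper bound simplifies their multiway merging recursion and stops it early.

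The closest lower bound is due to Goodrich, Jacob and Sitchinava [10]. They proved that implementing the butterfly network without atomics takes $\Omega(\log n\log\log n)$ span, and observed that atomics remove the extra factor. Their theorem concerns a fixed circuit. A sorting algorithm can choose its comparisons and forks as it runs, so their result leaves the complexity of sorting open. We know of no earlier superlogarithmic bound for sorting in this model that assumes only a bound on work.

In Valiant's parallel comparison model [15], sorting with $p$ comparisons per round takes $\Theta(\log n/\log(1+p/n))$ rounds for $n\le p\le n^2$ [3]. That model synchronizes all processors for free after every round, which is the cost we wish to measure.

Our proof draws on several known ideas. Adversaries that refine the positions of keys gradually appear in [5, 6]. MacKenzie [12] used adversaries that fix the input by a mixture of random and adaptive choices. Plaxton and Suel [13] preserved sets of uncompared keys to bound the depth of shuffle-based sorting networks. We handle leaked information as advice to a decision tree, using an exponential tail bound and a union bound. This follows the approach to inversion with advice of Yao [16] and Impagliazzo [11].

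## 3 Preliminaries

**Fork-join computations.** A *thread* is a sequence of *items*. An item is either a comparison of two different keys or a *region*. A region consists of a fork node, a left and a right child thread that run in parallel, and a join node. The comparisons, forks and joins of an execution form a series-parallel DAG. An *ancestor* of a node is any other node with a path to it.

**Definition 3.1.** A *fork-join comparison algorithm* on keys $1,\dots,n$ chooses the next action of each thread (compare two keys, fork, or return). The choice is an arbitrary function of the thread's position in the computation and the outcomes of the comparisons that are ancestors of that position. An input is a total order on the keys. The algorithm has *cost* $(W,S)$ if, on every input, it makes at most $W$ comparisons and every path of its DAG has at most $S$ nodes.

All other computation is free, and every thread may name every key.

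This definition covers deterministic race-free programs, including purely functional fork-join programs. Run such a program sequentially, left child first, with each thread allocating from its own address range. Every value that it reads is an initial value or was written by an ancestor. By induction, each action depends only on ancestor comparisons. The same argument permits parallel writes to a location, as long as no read is parallel with a write. It does not cover synchronization by test-and-set or futures.

**Structure of the DAG.** We use three facts about an algorithm of cost $(W,S)$.

- **(F1)** A node has at most two immediate predecessors, and a comparison has at most one.
- **(F2)** A comparison lies in fewer than $S$ regions.
- **(F3)** The *earlier items* of a comparison $c$ are the items that precede $c$ in the threads enclosing $c$. These items and the forks of the regions enclosing $c$ are composed in series, and together they contain exactly the ancestors of $c$. Hence $c$ has at most $S$ earlier items. The join of an earlier item is comparable, in the DAG order, with every ancestor of $c$.

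**Unresolved runs.** An *unresolved run* of an execution is a set of keys that are consecutive in the input order and no two of which were compared. Permuting such a set changes no outcome. A correct sort therefore leaves no unresolved run of size two.

## 4 Algorithms

We first prove part 2 of Theorem 1.1. Cole and Ramachandran [8] give a deterministic race-free binary fork-join sort with $O(n\log n)$ work and $O(\log n\log\log n)$ span. This settles the case $\rho\le\log^2n$. The case $\rho>n$ follows from $\rho=n$, so assume $\log^2n<\rho\le n$.

Let $q=\lceil\sqrt\rho\,\rceil$ and $r_i=q^{2^i}$. The function $\texttt{merge}_i$ merges at most $r_i$ nonempty sorted arrays of total length $m$.

**Base case.** The function $\texttt{merge}_0$ ranks every key in every array by binary search, adds the ranks, and writes the key to its position. This takes $O(qm\log 2m)$ work and $O(\log 2m)$ span.

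**Partition.** For $i\ge1$, let $r=r_i$. Mark every $r$-th key of each array, and rank the marked keys in all arrays. Use every $r$-th marked key, in sorted order, as a splitter. Each resulting piece contains at most $r$ marked keys. An array with $a$ marked keys in a piece contributes fewer than $(a+1)r$ keys to it, so a piece has at most $2r^2$ keys. Forming the pieces and discarding empty subarrays takes $O(m\log 2m)$ work and $O(\log 2m)$ span.

**Recursion.** In each piece, divide the subarrays into at most $r_{i-1}$ groups of at most $r_{i-1}$. Apply $\texttt{merge}_{i-1}$ to all groups in parallel, and then once more to their results. The pieces are processed in parallel and written to disjoint parts of the output.

To sort, take the least $k$ with $r_k\ge n$ and call $\texttt{merge}_k$ on $n$ singletons. Every call to $\texttt{merge}_i$ has $m\le2r_i^4$. Its span $T_i$ and its work per key $w_i$ therefore satisfy
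$$T_i\le2T_{i-1}+O(2^i\log q),\qquad w_i\le2w_{i-1}+O(2^i\log q),$$
with $T_0=O(\log q)$ and $w_0=O(q\log q)$. Since $2^k\log q=O(\log n)$, we get $T_k=O((k+1)\log n)=O(\sigma(n,\rho))$ and $w_k=O((k+q)\log n)=O(\rho)$. ∎

## 5 The Adversary

Fix an algorithm of cost $(W,S)$ with $W\ge n$. Let $N=2W$, and let $\Lambda\ge\max(W/n,\,S,\,\log N)$. The adversary has integer parameters $J$ and $\Delta$ satisfying
$$J\ge4,\qquad \Delta\ge4^J\log\Lambda,\qquad 2^J\Delta\le\log n.\tag{1}$$
Set $R=2^J$ and $M=2^\Delta$. Then
$$16\le R\le\Lambda,\qquad M\ge\Lambda^{4^J}\ge2S,\qquad M^R\le n.$$

**Codes.** Each key $x$ receives independent uniform digits $d_1(x),\dots,d_R(x)\in\{1,\dots,M\}$. The adversary runs in stages $0,1,\dots,R$ and may *freeze* keys in each stage.

The *code* of $x$ at stage $s$ is a string of length $s$. Its $i$-th symbol is $0$ if $x$ was frozen in a stage before $i$, and is $d_i(x)$ otherwise. Let $<_s$ order the keys lexicographically by these codes, with equal codes ordered by key number. Freezing a key in stage $s$ does not change $<_s$.

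A comparison is *tied* at stage $s$ if its keys have the same code and this code contains no zero. To *force* a tied comparison is to freeze both keys and execute it. Every comparison executed in stage $s$ is answered according to $<_s$.

**Windows.** For $4\le j\le J$, a *window of level $j$* is a set of stages $(b,s]\subseteq(0,R]$ where $b$ is a multiple of $2^j$ and $s=b+2^j$. Its threshold is
$$t_j=M^{2^{j-2}}.$$

**Rules.** A node is *ready* if it is unexecuted and all its ancestors have been executed. A region is *open* if its fork has been executed and its join has not. In stage $s$, the adversary applies the following rules until none applies, always preferring the first.

- **(Advance)** Execute a ready node that is not a tied comparison.
- **(Straggler)** If an open region contains $w$ executed comparisons and fewer than $w/M$ ready nodes, force all those ready nodes.
- **(Window)** If a window $(b,s]$ of level $j$ ends at this stage, and a ready comparison has fewer than $t_j$ ancestor comparisons executed after stage $b$, force it.

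Remaining choices are made in a fixed order. The state at the end of stage $s$ is thus a function of the digits $d_1,\dots,d_s$ alone.

**Lemma 5.1.** *An answer given in stage $s$ agrees with $<_{s'}$ for all $s'\ge s$, regardless of later digits and later freezes.*

*Proof.* If the two codes differ, extending them preserves their order. If they are equal, then either they contain a zero or the comparison was forced. In both cases all later symbols of both codes are zero. The codes stay equal, and key numbers still decide the order. ∎

So the nodes executed through stage $s$ form an ancestor-closed part of the execution on input $<_s$. In particular, every stage terminates.

The nodes that are ready at the end of stage $s$ are all tied comparisons. We say they are *waiting at $s$*. The rules give two invariants at the end of every stage $s$.

- **(Width)** An open region with $w$ executed comparisons contains at least $w/M$ waiting comparisons.
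- **(Knowledge)** If $(b,s]$ is a window of level $j$, every comparison waiting at $s$ has at least $t_j$ ancestor comparisons executed after stage $b$.

## 6 Theoretical Guarantees

Part 1 of Theorem 1.1 follows from the next theorem with $\varepsilon=1/2$.

**Theorem 6.1.** *For every $0<\varepsilon<1$ there is a $c>0$ such that the following holds for all sufficiently large $n$ and all $\rho\ge\log n$. A fork-join comparison algorithm with at most $\rho n$ comparisons and span at most $c\,\sigma(n,\rho)$ leaves, on some input, an unresolved run of at least $n^{1-\varepsilon}$ keys.*

We show that an algorithm with small span finishes within $R$ stages (Section 6.1). We then show that, for some choice of digits, most keys are never frozen (Sections 6.2–6.4).

### 6.1 Waiting Requires a Long Path

**Lemma 6.2.** *For every choice of digits, if some comparison is waiting at $R$, then $S>(J-3)R\Delta/16$.*

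*Proof.* We construct a path backward, choosing comparisons $c_R,\dots,c_0$ with $c_s$ waiting at $s$. Start with any $c_R$. Given $c_s$ with $s\ge1$, let $A_s$ be the set of its ancestors executed in stage $s$.

If $A_s$ is empty, then $c_s$ was already waiting at $s-1$. Set $c_{s-1}=c_s$ and $\ell_s=0$. Otherwise take a longest path in $A_s\cup\{c_s\}$ ending at $c_s$, and let $\ell_s$ be its number of nodes in $A_s$. Its first node has no predecessor executed in stage $s$, so that node was waiting at $s-1$. Call it $c_{s-1}$.

These paths concatenate, so $S>\sum_s\ell_s$. Every node of $A_s$ reaches $c_s$ within $A_s\cup\{c_s\}$ in at most $\ell_s$ edges. By (F1),
$$|A_s|<2^{\ell_s}.\tag{2}$$

We claim that each window $(b,s]$ of level $j$ contains a stage $u$ with $\ell_u\ge2^{j-3}\Delta$.

By (Knowledge) and (F3), some earlier item $P$ of $c_s$ contains at least $t_j/S>1$ comparisons executed after stage $b$. Thus $P$ is a region, and its join $z$ is executed in some stage $u\in(b,s]$.

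Let $P$ contain $w$ comparisons, of which $w'$ are executed before stage $u$. If $w'>0$, then $P$ is open at the end of stage $u-1$. By (Width) it then has at least $w'/M$ waiting comparisons, all of which are executed in stage $u$. In either case $w-w'\ge w'/M$. The number of comparisons of $P$ executed in stage $u$ is therefore
$$w-w'\ \ge\ \frac{w}{M+1}\ \ge\ \frac{t_j}{S(M+1)}\ \ge\ \frac{t_j}{M^2}.$$

Now $c_u$ equals $c_s$ or is one of its ancestors, so it is comparable with $z$ by (F3). At the end of stage $u$, the join $z$ has been executed and $c_u$ has not. Hence $z$ is an ancestor of $c_u$, and $|A_u|\ge t_j/M^2$. By (2), $\ell_u\ge(2^{j-2}-2)\Delta\ge2^{j-3}\Delta$. This proves the claim.

For each $j$, then, at least $R/2^j$ stages have $\ell_u\ge2^{j-3}\Delta$. For a fixed $u$, the numbers $2^{j-3}\Delta$ that are at most $\ell_u$ sum to at most $2\ell_u$. Consequently
$$\sum_u\ell_u\ \ge\ \frac12\sum_{j=4}^J\frac{R}{2^j}\cdot2^{j-3}\Delta\ =\ \frac{(J-3)R\Delta}{16}.\qquad∎$$

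### 6.2 Removing Joins

The (Window) rule forces only comparisons with few recent ancestors. We show that these comparisons can be simulated by a shallow computation with no joins.

Let $f$ assign a value to each key. A *query strategy* maps each $f$ to a finite ordered rooted tree whose non-root nodes carry keys. The *address* of a node is the sequence of child indices leading to it. The list of keys at the children of a node $v$ may depend only on the address of $v$ and the values of $f$ at the keys on the path from the root to $v$, inclusive. The *size* of a strategy is the maximum number of non-root nodes, and its *height* is the maximum number of such nodes on a root path.

**Lemma 6.3.** *Suppose each $f$ defines an input order in which the outcome of comparing $x$ with $y$ depends only on $x,y,f(x),f(y)$. Let $E$ be an ancestor-closed set of nodes that occurs, with the same outcomes, in the execution for every $f$. Call a comparison* new *if it is outside $E$. Call it* light *if it is new and has fewer than $t$ new comparisons among its ancestors.*

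*There is a query strategy of size at most $2W$ and height at most $2St$ in which, for every $f$, the two keys of each light comparison lie on a common root path.*

*Proof.* A simulator runs the algorithm sequentially, left child first. It uses the known outcomes in $E$, and it answers a new comparison by querying $f$ at its two keys. We add two rules.

1. The simulator abandons a thread on reaching a position with at least $t$ new comparisons among its ancestors.
2. When the $t$-th new comparison inside the left child of a region has been simulated, the simulator splits off a copy of itself. The copy simulates the right child of that region and then halts. The original skips that right child.

No split occurs inside a left child before its $t$-th new comparison, so a single simulator can keep the count for rule 2.

Rule 1 can also be applied from the simulator's own information. If a child of a region was abandoned, or a split occurred inside or at the region, then the position after its join has at least $t$ new ancestors. Otherwise the simulator has seen the entire region and can count them. Thus, whenever it continues a thread, it knows all ancestor outcomes. It follows that exactly the light comparisons are simulated, each once.

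The queries form a tree that branches where copies are split off. This tree is a query strategy of size at most $2W$. The path to the queries of a comparison $c$ contains the queries of $c$ and its new ancestors, which are at most $t$ comparisons. It also contains at most $t$ comparisons from the left child of each region that has $c$ in its right child. It contains nothing else. By (F2), the height is at most $2St$. ∎

### 6.3 Collisions with Advice

Give each of $n\le N$ keys a uniform *label* $h(x)$ from a set of size $L$ and a uniform *tag* $\pi(x)$ from a set of size $M$, all independently. Let $f=(h,\pi)$. A key $x$ is *matched* in a tree if it shares a root path with a key $y\ne x$ such that $f(y)=f(x)$.

In the next lemma the strategy may be selected after seeing all labels. This selection will represent the information leaked by freezes.

**Lemma 6.4.** *Let $\tau$ be an integer with $M\le\tau$, $\tau^2\le N$ and $M\tau^2\le L$. Let $0<\delta<1$ satisfy $\log(1/\delta)\le N/M$. Fix a family of at most $2^a$ query strategies of size at most $N$ and height at most $\tau$, and select one as an arbitrary function of $h$. With probability at least $1-2\delta$, its number of matched keys is at most*
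$$\sqrt{2N\Big(a+\frac{9N\log N}{M}\Big)}\ +\ \frac{3N}{\delta M^{1/3}}.$$

*Proof.* For a strategy and an address $\alpha$, define the *scan from $\alpha$* as follows. It walks from the root to $\alpha$ and then continues in preorder, until it has visited $\tau^2$ nodes starting from $\alpha$. It queries the key at every node it visits. It stops early if the address does not exist or the tree ends.

A scan visits all ancestors of each node that it visits. It is therefore an ordinary sequential decision tree, and it makes at most $2\tau^2$ queries.

Cut the preorder of the actual tree into consecutive chunks of $\tau^2$ nodes, the last possibly shorter. Take the scan from the first node of each chunk, and call these the *actual scans*. There are at most $2N/\tau^2$ of them, and together they make at most $N+2N/\tau\le2N$ queries. Every root path is contained in one of them.

Let $G=M^{1/3}$. For each matched key $x$, choose a partner $y$ and an actual scan containing their common path. At least one of the following holds.

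1. Before its first query to $x$, the scan queries another key with label $h(x)$. We call $x$ a *repeat* of this scan.
2. The key $x$ is the first with its label in the scan, and the scan queries at least $G$ distinct keys with that label.
3. The scan queries fewer than $G$ distinct keys with label $h(x)$.

We bound the number of keys of each kind.

*Kind 1.* Fix a strategy and a list of at most $2N/\tau^2$ addresses, and run their scans in the listed order. Call a query a *hit* if its key has never been queried before, in any of these scans, and its label has already appeared in the current scan. Let $X$ be the number of hits.

At most $n$ queries are to keys never queried before. Conditioned on the past, each is a hit with probability at most $2\tau^2/L\le2/M$. Hence
$$\mathbb E[2^X]\le(1+2/M)^n\le2^{4N/M}.$$
The number of lists is at most $(N+1)^{\tau\cdot2N/\tau^2}\le2^{4N\log N/M}$. Apply Markov's inequality and take a union bound over all strategies and lists. With probability at least $1-\delta$, every strategy and list satisfies
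$$X\ \le\ a+\frac{4N\log N}{M}+\frac{4N}{M}+\log\frac1\delta\ \le\ a+\frac{9N\log N}{M}.\tag{3}$$

Now fix $f$ satisfying (3), and suppose $k$ keys are repeats of actual scans. For each such key $x$, let $m_x$ be the number of actual scans that query it. Then $\sum_xm_x\le2N$.

Put the actual scans in a uniformly random order. With probability at least $1/m_x$, the first scan to query $x$ is one in which $x$ is a repeat, and then $x$ gives a hit. By the Cauchy–Schwarz inequality, some order has at least
$$\sum_x\frac1{m_x}\ \ge\ \frac{k^2}{2N}$$
hits. This order is one of the lists covered by (3). So $k$ is at most the first term in the lemma.

*Kind 2.* At most $2N/G$ pairs of an actual scan and a label involve $G$ or more distinct keys. Each pair has one first key, so there are at most $2N/G$ keys of this kind.

*Kind 3.* Call a node $v$ with key $z$ *lucky* if all of the following hold:

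- $z$ does not occur above $v$;
- the path to $v$ has fewer than $G$ distinct keys with label $h(z)$;
- one of those keys other than $z$ has tag $\pi(z)$.

For $x$ of kind 3, consider the first occurrences of $x$ and its partner on their common path. The later of these two nodes is lucky, and $x$ is among the fewer than $G$ keys with its label on the path to that node. So the number of keys of kind 3 is at most $G$ times the number of lucky nodes.

Condition on $h$. This fixes the strategy and leaves the tags independent and uniform. Whether an address exists, and which key it carries, is determined by the queries strictly above it. If that key has not occurred above, its tag is still uniform. Thus, for every address $\alpha$,
$$\Pr[\alpha\text{ is lucky}]\le\frac GM\,\Pr[\alpha\text{ exists}].$$
Summing over addresses, the expected number of lucky nodes is at most $NG/M$. With probability at least $1-\delta$, there are at most $NG^2/(\delta M)$ keys of kind 3.

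Kinds 2 and 3 together contribute at most $3N/(\delta M^{1/3})$. ∎

### 6.4 Most Keys Are Never Frozen

**Lemma 6.5.** *For some choice of digits, at most $n/2$ keys are frozen.*

*Proof.* Attribute each frozen key to the rule, and for (Window) to the window, that first froze it. For $3\le j\le J$, let
$$\eta_j=\Lambda^{-4^{J-j+1}}.$$
Then $M^{-2/3}\le\eta_j\le\Lambda^{-4}$, and $\sqrt{\eta_{j-1}}=\eta_j^2$ for $j\ge4$. We will find digits for which (Straggler) and the windows of levels at most $j$ together freeze at most $\eta_jN$ keys, for every $j$.

*The straggler rule.* All executed nodes belong to the execution on $<_R$. Let $w(P)$ be the number of comparisons in a region $P$ of that execution. The *depth* of a node is the number of nodes on a longest path ending at it.

When $P$ is open, its unexecuted nodes of minimum depth are all ready. Each application of (Straggler) to $P$ therefore increases this minimum depth. There are at most $S$ such applications, and each forces fewer than $w(P)/M$ comparisons. By (F2), $\sum_Pw(P)\le SW$. For every choice of digits, the rule thus freezes at most
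$$2S^2W/M\le\Lambda^2N/M\le\eta_3N$$
keys.

*One window.* Fix a window $(b,s]$ of level $j$, and condition on $d_1,\dots,d_b$. This fixes the set $E$ of nodes executed through stage $b$, and the keys frozen by then. Define
$$h(x)=(d_{b+1}(x),\dots,d_{s-1}(x)),\qquad\pi(x)=d_s(x),\qquad L=M^{2^j-1}.$$

A *pattern* specifies which further keys are frozen in stages $b+1,\dots,s-1$, and in which stage. Call it *small* if it freezes at most $\eta_{j-1}N$ keys. The number of small patterns is at most $(nR+1)^{\eta_{j-1}N}\le2^a$, where $a=2\eta_{j-1}N\log N$.

For any fixed pattern, each $f=(h,\pi)$ defines codes at stage $s$, and hence an order $<_s$. By Lemma 5.1, this order agrees with the outcomes in $E$, whether or not the adversary would produce that pattern. The outcome of comparing $x$ with $y$ depends only on $x,y,f(x),f(y)$. Lemma 6.3 with $t=t_j$ therefore gives one query strategy for each pattern. It has size at most $N$ and height at most $2St_j\le\tau$, where $\tau=Mt_j$.

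The adversary's actual pattern is a function of $h$ and does not depend on $\pi$. Select its strategy if it is small, and otherwise select the strategy of the empty pattern. We apply Lemma 6.4 with $\delta=1/R$. Its conditions hold because
$$M\tau^2=M^{3+2^{j-1}}\le L\le n\le N\qquad\text{and}\qquad\log R\le n^{15/16}\le N/M.$$
Since $\eta_{j-1}\ge M^{-2/3}$, with probability at least $1-2/R$ the number of matched keys is at most
$$N\sqrt{22\,\eta_{j-1}\log N}+3RN M^{-1/3}\ \le\ 8\Lambda N\sqrt{\eta_{j-1}}.\tag{4}$$
Call the window *good* in that case.

A comparison forced by this window belongs to the execution on $<_s$ and is light. It is also tied, so its two keys have equal labels and equal tags. Both keys are therefore matched in the strategy of the actual pattern. Freezes made in stage $s$ itself need not be part of the pattern, because they do not affect $<_s$. Hence, if the window is good and its actual pattern is small, (4) bounds the number of keys it freezes.

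*All windows.* There are fewer than $R/8$ windows, so all are good with probability at least $3/4$. Fix such digits. We proceed by induction on $j$, the case $j=3$ being the bound on (Straggler).

In a window $(b,s]$ of level $j$, none of the stages $b+1,\dots,s-1$ is a multiple of $2^j$. Every freeze in those stages is therefore due to (Straggler) or to a window of smaller level. By induction, the actual pattern is small. There are at most $\Lambda/16$ windows of level $j$, so by (4) the total through level $j$ is at most
$$\eta_{j-1}N+\tfrac12\Lambda^2N\sqrt{\eta_{j-1}}\ \le\ \Lambda^2\eta_j^2N\ \le\ \eta_jN.$$
Finally, $\eta_JN=2W/\Lambda^4\le n/2$. ∎

It remains to choose the parameters.

*Proof (Theorem 6.1).* Let $z=\log n/\log\rho$, and let $z_0$ be a sufficiently large constant depending on $\varepsilon$.

First suppose $z\le z_0$. For small enough $c$, the span is at most $\frac12\log n$. By (F1), every execution has fewer than $\sqrt n$ nodes. Run the algorithm sequentially and order the keys by the time they are first compared, placing the untouched keys last. These form an unresolved run of size at least $n-2\sqrt n\ge n^{1-\varepsilon}$.

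Now suppose $z>z_0$. Take $W=\lfloor\rho n\rfloor$ and let $S$ be the worst-case span. We have $\rho<n$ and $S\le\log^2n$, so we may take $\Lambda=\rho^2$. Set
$$\beta=\varepsilon\log n-1,\qquad J=\Big\lfloor\frac13\log\frac{\beta}{2\log\Lambda}\Big\rfloor,\qquad\Delta=\lfloor\beta/2^J\rfloor.$$
For large $n$ we have $\beta\ge\frac\varepsilon2\log n$, so $J\ge\frac13\log(\varepsilon z/8)-1$. With $z_0$ large enough, $J-3\ge\frac14\log(2+z)$, and in particular $J\ge4$. Also $\Delta\ge\beta/2^{J+1}\ge4^J\log\Lambda$ and $\beta/2\le R\Delta\le\beta$. Thus (1) holds, and
$$\frac{(J-3)R\Delta}{16}\ \ge\ \frac{\varepsilon}{256}\,\sigma(n,\rho).$$

Take $c\le\varepsilon/256$ and use the digits from Lemma 6.5. By Lemma 6.2, no comparison is waiting at $R$, so the algorithm has finished.

At least $n/2$ keys were never frozen, and they have at most $M^R$ different codes. So some set $U$ of these keys shares one code and has size at least $n/2^{\beta+1}=n^{1-\varepsilon}$.

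An executed comparison between keys with the same final code involves only frozen keys. Hence no two keys of $U$ were compared. For the same reason, all answers agree with the following order: sort by final code, and among equal codes put the frozen keys first, in order of key number. Taking $U$ to be all unfrozen keys with its code, $U$ is an unresolved run on this input. ∎

## 7 Applications

We now return to collections. Comparisons in this section may also report equality. On inputs with distinct keys this changes nothing, so Theorem 6.1 still applies.

**Build and batch insertion.** The in-order traversal of a PaC-tree is sorted. Building one from unsorted keys, or inserting an unsorted batch into an empty tree, is therefore subject to Theorem 1.1. Conversely, [9] builds a tree from a sequence in $O(n)$ work and $O(\log n)$ span, given a parallelizable block encoding. With such an encoding, the optimal span of a deterministic, race-free, comparison-based `build` with $O(n\log n)$ work is $\Theta(\log n\log\log n)$.

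**Other representations.** One might hope to avoid the bound by leaving the collection partly unsorted. The next corollary rules this out.

**Corollary 7.1.** *Fix $\varepsilon>0$ and let $\rho\ge\log n$. A deterministic race-free fork-join comparison algorithm with at most $\rho n$ comparisons needs span $\Omega(\sigma(n,\rho))$ for each of the following tasks:*

1. *deciding whether $n$ keys are distinct;*
2. *building a dictionary that answers membership queries deterministically with $O(n^{1-\varepsilon})$ comparisons in the worst case.*

*Proof.* For the first task, two adjacent keys of an unresolved run can be made equal without changing any outcome. So a correct algorithm leaves no unresolved run of size two.

For the second, suppose the construction leaves an unresolved run $U$. Place the query key among the keys of $U$. Whenever the search first touches a key of $U$, declare that key smaller than the query key and all untouched keys of $U$, and larger than those already touched. After fewer than $|U|/2$ comparisons, some key of $U$ is untouched. It can be made either equal or unequal to the query key, so the search cannot yet answer. Hence $|U|=O(n^{1-\varepsilon})$. Apply Theorem 6.1 with $\min(\varepsilon,1)/2$ in place of $\varepsilon$. ∎

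**Atomic instructions.** With test-and-set, a deterministic program can evaluate the AKS network [2], given as a read-only table, in $O(n\log n)$ work and $O(\log n)$ span. We use the method applied to circuits in [10]. Each comparator has a flag. A thread delivers one input and applies test-and-set to the flag. The second thread to arrive makes the comparison and forks to deliver the two outputs.

Definition 3.1 also permits read-only tables that depend on $n$. Theorem 1.1 therefore separates the two models for the problem of deterministic comparison sorting.

**Random bits.** Consider a randomized race-free comparison sort that uses $r$ random bits in total and always stays within $n\log^{O(1)}n$ comparisons and $O(\log n)$ span. Suppose it may report failure, never returns a wrong order, and succeeds with positive probability on every input. Then $r=\Omega(\log n)$.

Indeed, running all $2^r$ choices in parallel gives a deterministic sort with $2^r$ times as many comparisons and $O(r)$ additional span. If $r\le\gamma\log n$ for a sufficiently small constant $\gamma$, this contradicts Theorem 1.1.

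## 8 Conclusion

We have determined the work–span tradeoff for deterministic, race-free comparison sorting with binary fork-join. For algorithms in this class:

- The optimal span with $n\log^{O(1)}n$ work is $\Theta(\log n\log\log n)$.
- Logarithmic span requires $n^{1+\Omega(1)}$ work.
- The lower bound applies to building any collection that supports efficient comparison-based search.

The bounds are asymptotic and worst-case. They do not cover algorithms that inspect the bits of their keys. Two questions remain. One is the optimal span of deterministic median selection, where the adversary would have to protect one particular unresolved run. The other is whether a superlogarithmic bound holds for randomized, purely functional sorting once the cost of moving data is counted.

## References

[1] Z. Ahmad, R. Chowdhury, R. Das, P. Ganapathi, A. Gregory, and M. M. Javanmard. Low-span parallel algorithms for the binary-forking model. *SPAA*, 2021.

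[2] M. Ajtai, J. Komlós, and E. Szemerédi. Sorting in $c\log n$ parallel steps. *Combinatorica*, 1983.

[3] Y. Azar and U. Vishkin. Tight comparison bounds on the complexity of parallel sorting. *SIAM J. Comput.*, 1987.

[4] G. E. Blelloch, J. T. Fineman, Y. Gu, and Y. Sun. Optimal parallel algorithms in the binary-forking model. *SPAA*, 2020.

[5] A. Borodin, L. J. Guibas, N. A. Lynch, and A. C. Yao. Efficient searching using partial ordering. *Inf. Process. Lett.*, 1981.

[6] G. S. Brodal, S. Chaudhuri, and J. Radhakrishnan. The randomized complexity of maintaining the minimum. *Nordic J. Comput.*, 1996.

[7] R. Cole. Parallel merge sort. *SIAM J. Comput.*, 1988.

[8] R. Cole and V. Ramachandran. Resource oblivious sorting on multicores. *ACM Trans. Parallel Comput.*, 2017.

[9] L. Dhulipala, G. E. Blelloch, Y. Gu, and Y. Sun. PaC-trees: Supporting parallel and compressed purely-functional collections. *PLDI*, 2022. arXiv:2204.06077.

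[10] M. T. Goodrich, R. Jacob, and N. Sitchinava. Atomic power in forks: A super-logarithmic lower bound for implementing butterfly networks in the nonatomic binary fork-join model. *SODA*, 2021.

[11] R. Impagliazzo. Relativized separations of worst-case and average-case complexities for NP. *CCC*, 2011.

[12] P. D. MacKenzie. The random adversary: A lower-bound technique for randomized parallel algorithms. *SIAM J. Comput.*, 1997.

[13] C. G. Plaxton and T. Suel. A lower bound for sorting networks based on the shuffle permutation. *Math. Systems Theory*, 1994.

[14] Y. Sun, D. Ferizovic, and G. E. Blelloch. PAM: Parallel augmented maps. *PPoPP*, 2018.

[15] L. G. Valiant. Parallelism in comparison problems. *SIAM J. Comput.*, 1975.

[16] A. C. Yao. Coherent functions and program checkers. *STOC*, 1990.
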